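\documentclass[12pt]{article}
\usepackage{hyperref,latexsym,amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{On Faces and Infimal Convolutions\\ in Generalized Polyhedral Convexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent {\bf Abstract.} Short proofs are given for the two principal results of Luan, Yao, and Yen on generalized polyhedral convexity in locally convex Hausdorff topological vector spaces. The characterization of generalized polyhedral convex sets by their faces is reduced to one lemma on gauges. The same lemma shows that the assumption of nonempty relative interior can be deleted. The polyhedrality of the infimal convolution of a polyhedral convex function and a generalized polyhedral convex function is obtained from the definitions by eliminating finitely many real variables, without any representation theorem.
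\end{quote}

\section{Introduction}

A \textit{polyhedral convex set} (pcs) is the solution set of finitely many continuous affine inequalities. Intersecting it with a closed affine subspace gives a \textit{generalized polyhedral convex set} (gpcs), a notion due to Bonnans and Shapiro \cite[Definition~2.195]{BS}.

\medskip
In $\mathbb R^n$ the two notions coincide and their theory is classical. \textit{Among closed convex sets, the polyhedral ones are exactly those with finitely many faces}; see Klee \cite[Theorem~2.12]{Klee} and Rockafellar \cite[Theorem~19.1]{Rock}. Moreover, \textit{sums of sets and infimal convolutions of proper functions preserve polyhedrality} \cite[Corollaries~19.3.2 and 19.3.4]{Rock}.

\medskip
Luan, Yao, and Yen \cite{LYY} carried these facts over to locally convex Hausdorff spaces. Their main theorem \cite[Theorems~2.4 and 2.6]{LYY} reads: \textit{A gpcs has finitely many faces, the nonempty ones being exposed; conversely, a closed convex set with nonempty relative interior and finitely many faces is a gpcs.} The converse is proved there by separating boundary points from the interior and examining where a segment leaves the set. Sets with empty boundary and sets with empty interior are treated as separate cases.

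\medskip
The other result singled out in \cite{LYY} is that \textit{the infimal convolution of a proper polyhedral convex function and a proper generalized polyhedral convex function is polyhedral convex} \cite[Proposition~3.12]{LYY}. Its proof passes from inequalities to generators and back. It uses the representation theorem of Luan and Yen \cite[Theorem~2.7]{LY}, a finite-codimensional variant of it, a lemma on sums of subspaces, and both directions of the Minkowski--Weyl theorem. The later projection theorems of Luan, Nam, and Yen \cite[Corollary~3.5 and Proposition~3.7]{LNY}, from which the result can also be derived, depend on the same representations.

\medskip
Our purpose is to prove both results with less. For the characterization by faces, we find the inequalities first and ask about their continuity afterwards. They come from one application of the algebraic Hahn--Banach theorem to the gauge of the set, so the discussion of interior and boundary and the distinction of cases disappear. Since this step needs no interior point, it also leads to a stronger statement, which we have not found in the literature: \textit{a convex set is a gpcs if and only if it is closed and has finitely many faces.} For the infimal convolution, we keep the inequalities throughout, and all the auxiliary results just listed become unnecessary. Neither the results of \cite{LNY,LYY,LY} nor the finite-dimensional theorems above are used in our proofs.

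\medskip
The individual devices are not new. Keeping one supporting functional for each face is the idea of the proof of \cite[Theorem~2.6]{LYY}. Our proof of Theorem~\ref{faces} is the usual argument with active constraints (compare \cite[Section~8.3]{Sch}), in which an average replaces the minimality argument of \cite{LYY}. The elimination procedure is that of Fourier and Motzkin; see \cite[Section~12.2]{Sch}. The description of the smallest face through a point, a case of which is reproved in Theorem~\ref{no_ri}, can be found in D\'{\i}az Mill\'an and Roshchina \cite[Propositions~2.4 and 3.11]{DR}. Finally, in complete linear metric spaces, Banakh and Hetman \cite[Theorem~1.1]{BH} passed from an algebraic form of polyhedrality of a closed convex set to the topological one. Their theorem, which has a much longer proof, is the closest relative known to us of the continuity argument in Theorem~\ref{no_ri}.

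\medskip
Section 2 deals with faces and sums of sets. Section 3 deals with infimal convolutions.

\section{Generalized Polyhedral Convex Sets}

Throughout, $X$ is a real locally convex Hausdorff topological vector space with dual $X^*$.

\begin{Definition}{\rm (See \cite[Definition~2.195]{BS}) A set $D\subset X$ is a \textit{generalized polyhedral convex set} if
\begin{equation}\label{def_D}
D=\big\{x\in L\mid g_i(x)\geq 0,\ i=1,\dots,p\big\},
\end{equation}
where $L$ is a closed affine subspace and $g_i(x)=\alpha_i-\langle x_i^*,x\rangle$ with $x_i^*\in X^*$ and $\alpha_i\in\mathbb R$. It is a \textit{polyhedral convex set} if one can take $L=X$.}
\end{Definition}

Such sets are closed and convex, and the empty set is a pcs.

\begin{Definition}{\rm (See \cite[p.~162]{Rock} and \cite[p.~20]{BS}) Let $D\subset X$ be convex. A \textit{face} of $D$ is a convex set $F\subset D$ which contains $a,b\in D$ whenever it contains $\lambda a+(1-\lambda)b$ for some $\lambda\in(0,1)$. A face is \textit{exposed} if it is the set of minimizers on $D$ of some element of $X^*$. The \textit{relative interior} ${\rm ri}D$ is the interior of $D$ in its closed affine hull.}
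\end{Definition}

We start with the direct half of the characterization.

\begin{Theorem}\label{faces}
The set \eqref{def_D} has at most $2^p$ nonempty faces, and each of them is exposed.
\end{Theorem}
\noindent
{\bf Proof.} Let $F$ be a nonempty face, and let $J$ be the set of indices $i$ for which $g_i$ vanishes on $F$. For each $i\notin J$ choose a point of $F$ at which $g_i>0$, and let $z\in F$ be the mean of these points (any point of $F$ if there is no such $i$). Then $g_i(z)>0$ for all $i\notin J$.

The function $g=\sum_{i\in J}g_i$ is nonnegative on $D$ and zero on $F$. Suppose that $x\in D$ and $g(x)=0$. For small $t>0$, the point $w=z+t(z-x)\in L$ satisfies $g_i(w)=0$ for $i\in J$ and $g_i(w)>0$ for $i\notin J$, so $w\in D$. As $z=(w+tx)/(1+t)$, we get $x\in F$. Hence $F=\{x\in D\mid g(x)=0\}$. This set is determined by $J$ and exposed by $-\sum_{i\in J}x_i^*$. $\hfill\Box$

\begin{Theorem}\label{converse}
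If a closed convex set $D\subset X$ has finitely many faces and ${\rm ri}D\neq\emptyset$, then it is a generalized polyhedral convex set.
\end{Theorem}

The proof uses two textbook facts and one lemma. Recall that a convex subset $D$ of a vector space $Y$ is \textit{absorbing} in $Y$ if $Y=\bigcup_{t>0}tD$.
\begin{description}
\item{\rm (A)} The \textit{gauge} $\mu(x)=\inf\{t>0\mid x\in tD\}$ of such a set is sublinear on $Y$, and $\{\mu<1\}\subset D\subset\{\mu\leq1\}$. By the Hahn--Banach theorem, for each $u\in Y$ there is a linear functional $\varphi\leq\mu$ on $Y$ with $\varphi(u)=\mu(u)$. See \cite[Theorems~1.35 and 3.2]{Rudin}.
\item{\rm (B)} If a linear functional on a linear subspace $Y\subset X$ is bounded on a neighborhood of $0$ in $Y$, or has closed kernel, then it is continuous and extends to an element of $X^*$. See \cite[Theorems~1.18 and 3.6]{Rudin}.
\end{description}

\begin{Lemma}\label{gauge}
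Let $D\subset X$ be a closed convex set with finitely many faces. If $D$ is an absorbing subset of a linear subspace $Y\subset X$, then there are linear functionals $\varphi_1,\dots,\varphi_m$ on $Y$ such that
\begin{equation}\label{alg}
D=\big\{x\in Y\mid \varphi_i(x)\leq1,\ i=1,\dots,m\big\}.
\end{equation}
\end{Lemma}
\noindent
{\bf Proof.} Since $D$ is closed, its gauge satisfies $D=\{x\in Y\mid\mu(x)\leq1\}$. Every linear functional $\varphi\leq\mu$ is at most $1$ on $D$, so $F_\varphi=\{x\in D\mid\varphi(x)=1\}$ is a face, possibly empty. Choose $\varphi_1,\dots,\varphi_m\leq\mu$ which produce all the faces of this form. The inclusion ``$\subset$'' in \eqref{alg} is clear. If $x\in Y\setminus D$, then $\mu(x)>1$. By (A), the point $x/\mu(x)$ lies in some $F_\varphi$, hence in some $F_{\varphi_i}$. Thus $\varphi_i(x)=\mu(x)>1$. $\hfill\Box$

\medskip
\noindent
{\bf Proof of Theorem~\ref{converse}.} After a translation, $0\in{\rm ri}D$. The closed affine hull $Y$ of $D$ is then a linear subspace in which $D$ is a neighborhood of $0$, hence absorbing. Lemma~\ref{gauge} gives \eqref{alg}. As $|\varphi_i|\leq1$ on $D\cap(-D)$, each $\varphi_i$ extends to an element of $X^*$ by (B). $\hfill\Box$

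\medskip
This completes the proof of the characterization given in \cite{LYY}. We next show that its assumption on ${\rm ri}D$ is redundant. One more textbook fact is needed: the sum of a closed linear subspace and a finite-dimensional one is closed \cite[Theorem~1.42]{Rudin}.

\begin{Theorem}\label{no_ri}
A convex set $D\subset X$ is a generalized polyhedral convex set if and only if it is closed and has finitely many faces.
\end{Theorem}
\noindent
{\bf Proof.} By Theorem~\ref{faces}, only the sufficiency needs proof, and we may assume $D\neq\emptyset$. For each face $F\neq D$, the empty one included, choose a point of $D\setminus F$. A face containing the mean of these points contains all of them, so it equals $D$. Translate this mean to $0$, and consider the convex cone $Y=\bigcup_{t>0}tD$.

The convex set $D\cap(-Y)$ is a face of $D$. Indeed, if $x=\lambda a+(1-\lambda)b\in-Y$ with $a,b\in D$ and $\lambda\in(0,1)$, then $-\lambda a=-x+(1-\lambda)b\in Y$; so $a\in -Y$, and likewise $b\in-Y$. This face contains $0$, whence $D\subset-Y$. Therefore $Y$ is a linear subspace, and Lemma~\ref{gauge} gives \eqref{alg}. From \eqref{alg} we obtain
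$$N:=\bigcap_{i=1}^m\ker\varphi_i=\bigcap_{t\neq0}tD.$$
Thus $N$ has finite codimension in $Y$ and is closed in $X$. Each of $Y,\ker\varphi_1,\dots,\ker\varphi_m$ is the sum of $N$ and a finite-dimensional subspace, so it is closed. By (B), the $\varphi_i$ extend to elements of $X^*$, and \eqref{alg} exhibits $D$ as a gpcs. $\hfill\Box$

\medskip
The argument of \cite{LYY} counts only exposed faces. In Theorem~\ref{no_ri} that would not suffice.

\begin{Example}{\rm Let $X$ be the space of real polynomials with the norm of $L^2[0,1]$, and let $D$ be the closed convex cone of polynomials that are nonnegative on $[0,1]$. If $h\in X^*=L^2[0,1]$ attains a minimum on $D$, this minimum is $0$. Then $h\geq0$ almost everywhere, because $D$ is dense in the positive cone of $L^2[0,1]$. If also $h\neq0$, then $\int_0^1hq>0$ for every nonzero $q\in D$, since $q$ has finitely many zeros. So the only nonempty exposed faces are $D$ and $\{0\}$. However, the faces $\{q\in D\mid q(s)=0\}$, $s\in[0,1]$, are pairwise distinct, as the polynomials $(t-s)^2$ show. By Theorem~\ref{faces}, $D$ is not a gpcs.}
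\end{Example}

We now turn to sums. The next statement is \cite[Proposition~2.11]{LYY}.

\begin{Proposition}\label{sum}
The sum of a polyhedral convex set $D_1\subset X$ and a generalized polyhedral convex set $D_2\subset X$ is a polyhedral convex set.
\end{Proposition}
\noindent
{\bf Proof.} We may assume that $D_2$ is nonempty and given by \eqref{def_D}. A point $x$ belongs to $D_1+D_2$ exactly when $x-y\in D_1$ and $y\in D_2$ for some $y\in L$. These two conditions form a finite system
$$a_k(x)+b_k(y)\geq0,\quad k=1,\dots,n,$$
with $a_k\in X^*$ and $b_k$ affine. The unknown $y$ enters only through $(b_1(y),\dots,b_n(y))$. As $y$ runs through $L$, this vector runs through an affine subspace of $\mathbb R^n$, which has an affine parametrization by real variables $t_1,\dots,t_d$. Hence $D_1+D_2$ is the set of those $x$ for which a certain finite system of continuous affine inequalities in $(x,t_1,\dots,t_d)$ has a solution $(t_1,\dots,t_d)$.

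If $d\geq1$, each inequality either does not involve $t_d$ or can be written as $t_d\geq\ell$ or $t_d\leq u$, where $\ell$ and $u$ are continuous affine functions of $(x,t_1,\dots,t_{d-1})$. A suitable $t_d$ exists if and only if the inequalities without $t_d$ hold and $\ell\leq u$ for every pair of a lower bound $\ell$ and an upper bound $u$. This is a system of the same kind with one variable fewer. After $d$ steps, what remains is a finite system of continuous affine inequalities in $x$ alone. $\hfill\Box$

\begin{Remark}{\rm The proof uses neither the local convexity of $X$, nor the closedness of $L$, nor the continuity of the functions defining $D_2$.}
\end{Remark}

\section{Generalized Polyhedral Convex Functions}

The \textit{epigraph} of $f:X\to\mathbb R\cup\{\pm\infty\}$ is ${\rm epi}f=\{(x,\alpha)\in X\times\mathbb R\mid f(x)\leq\alpha\}$. The function is \textit{proper} if it never takes the value $-\infty$ and is finite somewhere.

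\begin{Definition}{\rm (See \cite[Definitions~3.1 and 3.11]{LYY}) A function $f$ is \textit{generalized polyhedral convex} (resp., \textit{polyhedral convex}) when ${\rm epi}f$ is a gpcs (resp., a pcs). For proper $f_1$ and $f_2$, the \textit{infimal convolution} is
$$(f_1\square f_2)(x)=\inf\big\{f_1(x-y)+f_2(y)\mid y\in X\big\}.$$}
\end{Definition}

As in \cite{LYY}, the result for functions follows by adding epigraphs.

\begin{Theorem}
Let $f_1$ be a proper polyhedral convex function and $f_2$ a proper generalized polyhedral convex function on $X$. Then ${\rm epi}(f_1\square f_2)={\rm epi}f_1+{\rm epi}f_2$, and $f_1\square f_2$ is polyhedral convex.
\end{Theorem}
\noindent
{\bf Proof.} By Proposition~\ref{sum}, the set $E={\rm epi}f_1+{\rm epi}f_2$ is a pcs in $X\times\mathbb R$. So, for each $x\in X$, the section
$$\{\alpha\in\mathbb R\mid(x,\alpha)\in E\}=\{\alpha\in\mathbb R\mid\alpha\geq f_1(x-y)+f_2(y)\ \text{for some } y\in X\}$$
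is closed. Together with any number it contains all larger ones, and its infimum is $(f_1\square f_2)(x)$. It therefore equals $\{\alpha\in\mathbb R\mid\alpha\geq(f_1\square f_2)(x)\}$, also when the infimum is $\pm\infty$. Thus ${\rm epi}(f_1\square f_2)=E$. $\hfill\Box$

\end{document}
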